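# Which Losses Have a Proximal Operator Without Spurious Minimizers? A Converse for Multispectral Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal problem of the multispectral phase retrieval loss is non-convex, yet all its local minimizers are global, whatever the measurement matrix. In this paper we ask which other losses share this property. Over the reals only convex losses do. Over the complex numbers we give a necessary and sufficient condition for smooth losses: wherever the Hessian is not positive semidefinite, it must be a Hermitian form plus the square of one real linear form, and the third derivative must vanish on the kernel of that linear form. It follows that the only non-convex quartics with the property are squares of Hermitian quadratics, up to an added Hermitian quadratic. It also follows that every smooth loss with the property and superquadratic growth is a convex function plus a superposition of one-sided multispectral penalties. We classify compact constraint sets as well, with no regularity assumption. They are the convex sets with disjoint Hermitian ellipsoids removed.

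**Keywords.** Proximal Operators, Phase Retrieval, Spurious Local Minimizers, Complex Ellipsoids

## 1. Introduction

Splitting methods reduce a large optimization problem to repeated evaluations of proximal (*prox*) operators. When a loss $f$ is applied to linear measurements $Ay$ of a complex signal, each evaluation is a problem of the form

$$\min_{y\in\mathbb C^M}\ f(Ay)+\|y-w\|^2. \tag{P}$$

If $f$ is not convex, a descent method may stop at a *spurious* minimizer of (P), that is, a local minimizer that is not global. Roig-Solvas, Makowski and Brooks [9] showed that there are none for the multispectral phase retrieval loss

$$f(z)=(\|z\|^2-b)^2. \tag{1.1}$$

Their proof uses the fact that the Hessian is a rank-one update of a matrix whose eigenvalues come in pairs. Wang, Song and Xia [11, Theorem 4.2] later proved, under regularity assumptions, the same absence of spurious minimizers for a complex quadratic program with one quadratic constraint. The real trust-region subproblem, in contrast, can have one [8].

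These results treat particular losses and constraints. Here we study the converse question. By a *loss* we mean a lower semicontinuous function $f:\mathbb C^n\to\mathbb R\cup\{+\infty\}$ that is bounded below. We call it *benign* if (P) has no spurious minimizer of finite value for any $M$, $A\in\mathbb C^{n\times M}$ and $w$. A closed set is benign if its indicator function is. Convex losses are benign, and so is (1.1). What else is?

We prove that, for smooth losses, the Hessian structure used in [9] is necessary, and that it becomes sufficient once a condition on the third derivative is added. In particular, a non-convex benign quartic whose leading form is positive definite is (1.1), up to an affine change of variables and an added Hermitian quadratic. We also determine all benign polynomials and all benign compact sets.

The closest earlier work is geometric. Banchoff [3] studied sets that every round sphere cuts into at most two pieces, among them the planar "Swiss cheeses", and the connectedness of intersections with balls is a classical topic in approximation theory [10]. In both settings the metric is fixed, while the freedom to choose $A$ brings in all Hermitian metrics at once. Arocha, Bracho and Montejano [1] proved that a convex body whose sections by complex lines are discs is a Hermitian ellipsoid. Our classification of sets contains their theorem. We borrow the use of extremal ellipsoids from John [7] and from [2]. Lemmas 2.2 and 2.3 adapt classical arguments on curvature spheres of taut hypersurfaces [4] and on rulings of developable surfaces [6].

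The paper is organized as follows. In Section 2 we recast the question in terms of complex lines and prove the criterion for smooth losses. In Section 3 we derive the explicit form of these losses. In Section 4 we treat constraint sets and nonsmooth losses, and Section 5 concludes.

## 2. Global Optimality for Every Measurement Matrix

A *Hermitian quadratic* is a function $z^HEz+2\operatorname{Re}(p^Hz)+c$ with $E=E^H$ and $c\in\mathbb R$. We call $E$ its matrix, and call the quadratic *positive* if $E\succ0$. A *Hermitian ellipsoid* is a nonempty set $\{q<0\}$ with $q$ positive. Complex lines and hyperplanes are affine, smooth means $C^\infty$, and the empty set counts as connected.

### 2.1. Recasting

We first remove $A$ from the problem. We use repeatedly that a decreasing intersection of compact connected sets is connected.

**Lemma 2.1.** *For a loss $f$ the following are equivalent, where $q$ ranges over all positive Hermitian quadratics.*

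- *(a) $f$ is benign.*
- *(b) No $f+q$ has a spurious minimizer.*
- *(c) Every set $\{f+q\le0\}$ is connected.*
- *(d) Every set $\operatorname{argmin}(f+q)$ is connected.*
- *(e) The restriction of $f$ to every complex line satisfies (c).*

*Proof.* Write $F=f+q$. Its sublevel sets are compact.

(a)⇒(b). Up to a constant, $q(z)=\|A^{-1}z-w\|^2$ with $A$ invertible.

(b)⇒(c). Suppose $\{F\le0\}$ is the disjoint union of nonempty compact sets $K_1,K_2$, with a global minimizer $a\in K_1$. Let $U\supset K_2$ be a bounded open set whose closure misses $K_1$. Then $\min_{\partial U}F>0$. For small $\epsilon>0$, the function $F+\epsilon\|\cdot-a\|^2$ therefore has a local minimizer in $U$, although its only global minimizer is $a$.

(c)⇒(d). Subtract $\min F$ from $q$.

(d)⇒(b). Let $x$ be a spurious minimizer. After adding $\epsilon\|\cdot-x\|^2$ we may assume it is strict. The quotient $(F(x)-F(z))/\|z-x\|^2$ attains a positive maximum $t$ on the compact set $\{F\le F(x)\}\setminus\{x\}$. Then $x$ is an isolated point of $\operatorname{argmin}(F+t\|\cdot-x\|^2)$, and not its only point.

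(c)⇔(e). Let $q$ be positive on a line $\Lambda$, and let $\pi$ be the orthogonal projection onto $\Lambda$. As $k\to\infty$, the sets $\{f+q\circ\pi+k\operatorname{dist}(\cdot,\Lambda)^2\le0\}$ decrease to $\{z\in\Lambda:f+q\le0\}$. The converse holds because any two points lie on a line.

(e)⇒(a). Property (e) passes from $f$ to $f\circ A$, which therefore satisfies (b). ∎

The same proof works over $\mathbb R$, where it shows that benign losses are convex. Indeed, given two points where $f$ is finite, choose $q$ on the line through them so that $f+q$ vanishes at both. Then $f+q\le0$ between them, and we let the leading coefficient of $q$ tend to zero.

For a smooth benign $f$ we will use the following *support principle*:

> If $h$ is a concave Hermitian quadratic (possibly affine), $D(f-h)(x)=0$ and $D^2(f-h)(x)\succeq0$, then $x$ minimizes $f-h$ globally.

To prove it, apply (b) to $f-h+\epsilon\|\cdot-x\|^2$ and let $\epsilon\to0$.

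Now let $f$ be any smooth loss. Subscripts $i$ and $\bar i$ denote $\partial/\partial z_i$ and $\partial/\partial\bar z_i$. The real Hessian splits as

$$\tfrac12D^2f(x)[u,u]=L_x(u)+\operatorname{Re}B_x(u),\qquad L_x(u)=\sum f_{i\bar j}u_i\bar u_j,\quad B_x(u)=\sum f_{ij}u_iu_j .$$

We identify $B_x$ with the symmetric matrix $(f_{ij}(x))$, and put

$$\mu(x)=\tfrac12\lambda_{\min}(D^2f(x)),\qquad N=\{x:\mu(x)<0\}.$$

Our criterion at a point $x$ is that, for some Hermitian matrix $G_x$ and some real linear form $\nu_x$ (possibly zero),

$$D^2f(x)[u,u]=2u^HG_xu+\nu_x(u)^2\ \text{ for all }u,\qquad D^3f(x)[u,u,u]=0\ \text{ if }\nu_x(u)=0. \tag{R}$$

The first identity can be satisfied exactly when $\operatorname{rank}B_x\le1$. In that case $B_x=\beta^2$ for a complex linear form $\beta$, and

$$\nu_x=\pm2\operatorname{Re}\beta,\qquad u^HG_xu=L_x(u)-|B_x(u)|.$$

Thus $G_x$ and $\nu_x^2$ are continuous in $x$. On open sets where $\nu_x\ne0$, both $G_x$ and a local choice of $\nu_x$ are smooth. The form $B_x$ is real and nonpositive on $\ker\nu_x$. Every vector can be moved into $\ker\nu_x$ by a phase, so

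$$\mu(x)=\lambda_{\min}(G_x). \tag{2.1}$$

This is the eigenvalue pairing used in [9].

### 2.2. Proof of the Criterion

The proof has four steps. In Lemma 2.2 we show that a benign loss satisfies (R) at the points of $N$ where $B_x$ has rank at most one. In Lemma 2.3 we integrate (R), and find that $f$ is tangent to Hermitian quadratics along whole quadrics. In Lemma 2.4 we apply this on a single line to rule out higher rank. Lemma 2.5 proves sufficiency.

**Lemma 2.2.** *Let $f$ be smooth and benign. If $B_x(u)$ is real and nonpositive and $D^2f(x)[u,u]<0$, then $D^3f(x)[u,u,u]=0$. Consequently (R) holds at every $x\in N$ with $\operatorname{rank}B_x\le1$, and on all of $N$ if $n=1$.*

*Proof.* Put $m=L_x(u)+B_x(u)<0$. The second-order term of $f(x+\zeta u)$ is $|\zeta|^2L_x(u)+\operatorname{Re}(\zeta^2)B_x(u)$. It is at least $m|\zeta|^2$, with equality for real $\zeta$. The support principle on this line gives

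$$f(x+\zeta u)\ge f(x)+Df(x)[\zeta u]+m|\zeta|^2\qquad(\zeta\in\mathbb C). \tag{2.2}$$

For real $\zeta$ the two sides differ by $\zeta^3D^3f(x)[u,u,u]/6+O(\zeta^4)$, which proves the first claim. If $\operatorname{rank}B_x\le1$, the claim applies to all $u\in\ker\nu_x$ with $u^HG_xu<0$. These form a nonempty open subset of $\ker\nu_x$, so the cubic form vanishes on all of $\ker\nu_x$. ∎

When (R) holds on $N$, we attach to each $y\in N$ the Hermitian quadratic

$$h_y(z)=f(y)+Df(y)[z-y]+(z-y)^HG_y(z-y).$$

**Lemma 2.3.** *Let a smooth loss $f$ satisfy (R) on $N$, and let $x\in N$ with $\nu_x\neq0$.*

- *(a) Near $x$ we have $h_y=\gamma_{\tau(y)}$, where $\tau$ is a real submersion with $\tau(x)=0$, and $s\mapsto\gamma_s$ is an embedded smooth curve of Hermitian quadratics. Put $e_s=d\gamma_s/ds$. Then $e_{\tau(y)}$ vanishes at $y$, and its differential there is a nonzero multiple of $\nu_y$.*
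- *(b) Let $\Sigma$ be the component of $\{e_0=0,\ De_0\ne0\}$ containing $x$. Every $y\in\Sigma$ lies in $N$ and satisfies $h_y=h_x$ and $\ker\nu_y=T_y\Sigma$.*
- *(c) The matrix of $e_0$ is nonzero. In particular, if $n=1$ then $\Sigma=\{e_0=0\}$ is a circle.*

We call $\Sigma$ the *leaf* through $x$. Note that $f=h_x$ on $\Sigma$.

*Proof.* (a) Differentiating the first identity of (R) in a direction $v$ gives

$$D^3f[v,u,u]=2u^H(\partial_vG)u+2\nu(u)\,\partial_v\nu(u).$$

For $u,v\in\ker\nu$ the left side vanishes, by polarization of the second identity. A Hermitian form that vanishes on a real hyperplane is zero, so $\partial_vG=0$ for $v\in\ker\nu$. Differentiating $h_y$ with respect to $y$ gives

$$(\partial_vh_y)(z)=\nu_y(v)\,\nu_y(z-y)+(z-y)^H(\partial_vG)(z-y). \tag{2.3}$$

Hence the derivative of $y\mapsto h_y$ has kernel exactly $\ker\nu_y$. The constant rank theorem provides $\tau$ and $\gamma$, and $\partial_vh_y=D\tau[v]\,e_{\tau(y)}$. Comparing with (2.3), we get

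$$e_{\tau(y)}(y)=0,\qquad D\tau[v]\,De_{\tau(y)}(y)=\nu_y(v)\,\nu_y.$$

(b) Put $k_s=-d^2\gamma_s/ds^2$. Differentiating $e_{\tau(y)}(y)=0$ gives $De_{\tau(y)}(y)=k_{\tau(y)}(y)\,D\tau$. Near $x$ the hypersurfaces $\{\tau=0\}$ and $\Sigma$ coincide, and on them

$$y\in N,\qquad h_y=h_x,\qquad k_0(y)\,\nu_y^2=(De_0(y))^2. \tag{2.4}$$

Let $S$ be the largest open subset of $\Sigma$ on which (2.4) holds, and let $y\in\Sigma$ be a limit point of $S$. By (2.1) and continuity, $\mu(y)=\mu(x)<0$, and (2.4) holds at $y$. In particular $\nu_y\ne0$.

The local argument therefore applies at $y$. Near $y$, the set $\{z:h_z=h_x\}$ is a smooth piece of a quadric $\{\tilde e=0\}$, and on it $\nu^2=(D\tilde e)^2/\tilde k$ is real analytic. This piece shares open subsets with $S$ arbitrarily close to $y$. By analyticity it coincides with $\Sigma$ near $y$, and (2.4) holds there. Thus $S$ is closed in $\Sigma$, so $S=\Sigma$.

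(c) Otherwise $\Sigma=x+\ker\nu_x$. This hyperplane contains a direction $u$ with $u^HG_xu<0$, along which $f=h_x$ is unbounded below. ∎

The next step is the central one. It cannot be proved by a local computation, as Example 4.5 will show.

**Lemma 2.4.** *If $f$ is smooth and benign, then $\operatorname{rank}B_x\le1$ for all $x\in N$.*

*Proof.* Suppose the open set $R=\{x\in N:\operatorname{rank}B_x\ge2\}$ is nonempty.

*Step 1: a differential system on $R$.* Let $x\in R$. Choose $u$ with $D^2f(x)[u,u]<0$ and $B_x(u)\ne0$. Change its phase so that $B_x(u)<0$, which can only decrease $D^2f(x)[u,u]$. Near $u$, the set $\{\operatorname{Im}B_x=0\}$ is a smooth real hypersurface, and the cubic form $D^3f(x)$ vanishes on it by Lemma 2.2.

The real quadratic form $\operatorname{Im}B_x$ has rank at least four, so it is irreducible. Coprime real polynomials cannot vanish on a common hypersurface, so $\operatorname{Im}B_x$ divides the cubic form. Hence, for some complex linear form $\alpha$ depending on $x$,

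$$D^3f=3(B-\bar B)(\alpha-\bar\alpha)$$

as cubic forms. Comparing the terms of bidegrees $(2,1)$ and $(3,0)$ gives

$$f_{ij\bar l}=-f_{ij}\bar\alpha_l,\qquad f_{ijk}=f_{ij}\alpha_k+f_{jk}\alpha_i+f_{ki}\alpha_j. \tag{2.5}$$

The first equation shows that $\alpha$ is smooth on $R$.

We claim that $\alpha$ is holomorphic. Fix $l$ and compute $f_{ijk\bar l}$ from each equation in (2.5). The two results agree only if

$$f_{ij}c_k+f_{jk}d_i+f_{ki}d_j=0,\qquad\text{where } d_i=\partial_{\bar l}\alpha_i,\quad c_k=d_k+\partial_k\bar\alpha_l .$$

Contracting with $v_iv_j$ gives $2(d^Tv)\,Bv=-B(v)\,c$ for all $v$. If $d\ne0$, the range of $B$ lies in $\mathbb Cc$, contrary to $\operatorname{rank}B\ge2$. So $d=0$, as claimed.

*Step 2: a disc containing a zero.* Fix $x\in R$ and $u$ as above, and put

$$g(\zeta)=f(x+\zeta u),\qquad \omega(\zeta)=g_{\zeta\zeta}=B_{x+\zeta u}(u).$$

The loss $g$ is benign on $\mathbb C$. By Lemmas 2.2 and 2.3, its leaf through $0$ is the boundary of an open disc $\Delta$. On that circle $g$ equals a strictly concave Hermitian quadratic $h$, and $g\ge h$ everywhere by (2.2).

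We have $x+\bar\Delta u\subset N$. On the circle this follows from Lemma 2.3(b). Suppose $D^2g(\zeta)\succeq0$ at some $\zeta\in\Delta$. The tangent affine function $\ell$ of $g$ at $\zeta$ then satisfies $\ell\le g$. So $h-\ell\ge0$ on $\partial\Delta$, and strict concavity gives $h(\zeta)>\ell(\zeta)=g(\zeta)$, which is impossible.

Along $\partial\Delta$ the unit tangent $v$ satisfies $\omega v^2<0$, by Lemma 2.3(b). Thus $\omega$ has winding number $-2$ on $\partial\Delta$, and it must vanish somewhere in $\Delta$.

*Step 3: the system forbids a zero.* Let $W=\{\zeta:x+\zeta u\in R,\ \omega(\zeta)\ne0\}$. This set is open and contains $0$. By Step 2 there is $\zeta_1\in\bar\Delta\setminus W$ with $[0,\zeta_1)\subset W$. The function $a(\zeta)=\alpha_{x+\zeta u}(u)$ is holomorphic on $W$, and (2.5) gives

$$\omega_\zeta=3a\omega,\qquad \omega_{\bar\zeta}=-\bar a\omega .$$

On a simply connected neighborhood of $[0,\zeta_1)$ in $W$, put $\sigma=\exp(-\int a)$. Then $\omega=\kappa\bar\sigma/\sigma^3$ for a constant $\kappa\ne0$. Since $g$ is real, so is

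$$g_{\zeta\zeta\bar\zeta\bar\zeta}=\kappa\,\overline{\sigma^3\sigma''}\,/\,|\sigma|^6 .$$

The holomorphic function $\bar\kappa\sigma^3\sigma''$ is therefore real, hence constant. It follows that $(\sigma^2)'''=2(\sigma^3\sigma'')'/\sigma^2=0$. So $\sigma^2$ is a polynomial, and $|\omega|=|\kappa|/|\sigma^2|$ is bounded away from zero on $[0,\zeta_1)$. In particular $\omega(\zeta_1)\ne0$.

By (2.5), $\omega\bar\alpha_l=-\sum f_{ij\bar l}u_iu_j$, so $\alpha$ is bounded on this segment. Put $v=\zeta_1u$. For $0\le t<1$, (2.5) shows that $B(t)=B_{x+tv}$ solves

$$B'=X^TB+BX,\qquad X=v\alpha^T+\tfrac12\big(\alpha(v)-\overline{\alpha(v)}\big)I.$$

Hence $B(t)=Y^TB(0)Y$, where $Y'=YX$ and $Y(0)=I$. As $X$ is bounded, $Y(t)$ has an invertible limit at $t=1$. So $\operatorname{rank}B(1)\ge2$. Since $x+v\in N$, we conclude that $\zeta_1\in W$, a contradiction. ∎

For the converse we use a standard fact: a Lipschitz function on an interval maps the set where its derivative is zero or undefined to a null set.

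**Lemma 2.5.** *A smooth loss that satisfies (R) on $N$ is benign.*

*Proof.* The hypothesis passes to complex lines, so by Lemma 2.1 we may take $n=1$. Put $m=\min(\mu,0)$. We show that, for all $x,y$,

$$f(y)\ge f(x)+Df(x)[y-x]+m(x)|y-x|^2. \tag{2.6}$$

This suffices: a local minimizer $x$ of $f+c|\cdot-w|^2$ with $c>0$ is stationary and has $c+m(x)\ge0$, so (2.6) makes it global.

Let $d=y-x$ and $x_s=x+sd$, and define the Lipschitz function

$$\psi(s)=f(x_s)+Df(x_s)[y-x_s]+m(x_s)|y-x_s|^2,\qquad 0\le s\le1.$$

If (2.6) fails, then $\psi(0)>\psi(1)$. Choose a level strictly between them such that $\psi'$ exists and is nonzero at all its preimages. Let $s$ be the largest preimage. Then

$$0>\psi'(s)=(1-s)\big(D^2f(x_s)[d,d]-2m(x_s)|d|^2\big)+(1-s)^2|d|^2\,\frac{d}{ds}m(x_s).$$

The first term is nonnegative, so $\frac d{ds}m(x_s)<0$. This forces $x_s\in N$, since $m$ is maximal outside $N$. It also forces $\nu_{x_s}\ne0$, since otherwise $D^3f(x_s)=0$ and $\mu$ has derivative zero.

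Near $s$ we thus have $\psi(s')=h_{x_{s'}}(y)$. The Hermitian quadratic $e=\partial_dh_{x_s}$ satisfies $e(y)=\psi'(s)<0$. It is therefore nonzero, so $\nu_{x_s}(d)\ne0$, and its zero set is the leaf through $x_s$. By (2.3), $e(x_s)=0$ and $De(x_s)[d]=\nu_{x_s}(d)^2>0$. Hence $e(x_{s'})=0$ for some $s<s'<1$. Lemma 2.3 gives $h_{x_{s'}}=h_{x_s}$, so $\psi(s')=\psi(s)$. This contradicts the choice of $s$. ∎

Lemmas 2.2, 2.4 and 2.5 together prove our main result.

**Theorem 2.6.** *A smooth loss is benign if and only if (R) holds at every point where its Hessian is not positive semidefinite.*

## 3. The Form of a Benign Loss

In this section we turn Theorem 2.6 into explicit formulas, first for polynomials and then for smooth losses of superquadratic growth.

### 3.1. Polynomial Losses

**Theorem 3.1.** *A non-convex polynomial loss $f$ is benign if and only if*

$$f=\phi(e)+h,$$

*where $e$ and $h$ are Hermitian quadratics, $e$ has nonzero matrix, and $\phi$ is a real polynomial with $\phi''(e(x))\ge0$ for all $x\in N$.*

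*Proof.* Suppose $f=\phi(e)+h$, where $e$ and $h$ have matrices $E$ and $H_0$. Then

$$D^2f[u,u]=2u^H(\phi'(e)E+H_0)u+\phi''(e)(De[u])^2,$$

$$D^3f[u,u,u]=\phi'''(e)(De[u])^3+6\phi''(e)\,De[u]\;u^HEu.$$

At $x\in N$ take $\nu=\sqrt{\phi''(e)}\,De$. Condition (R) is clear if $\phi''(e(x))>0$ or $De(x)=0$. In the remaining case $e$ is an open map near $x$, so $\phi''$ has a local minimum $0$ at $e(x)$. Then $\phi'''(e(x))=0$ and (R) holds again. By Theorem 2.6, $f$ is benign.

Conversely, let $f$ be benign. If $\nu$ vanished on a nonempty open subset of $N$, all $f_{ij}$ would vanish identically. Then $f$ would be a non-convex Hermitian quadratic, which is unbounded below. So $\nu\ne0$ on a dense subset of $N$, and $f$ has degree $m\ge2$ in $\bar z$. Let $T\in\mathbb C[z,\bar z]$ be the part of $f$ of degree exactly $m$ in $\bar z$.

Apply Lemma 2.3 at a point $x\in N$ with $\nu_x\ne0$, and write $e_s=z^HE_sz+2\operatorname{Re}(p_s^Hz)+c_s$. For small $s$ we have $E_s\ne0$. A nonzero Hermitian form is not a product of real linear forms, so $e_s$ is irreducible over $\mathbb R$. The polynomials $e_s$ and $f-\gamma_s$ both vanish on the hypersurface $\{\tau=s\}$, so $e_s$ divides $f-\gamma_s$. Taking the parts of top degree in $\bar z$, we find that $z^H(E_sz+p_s)$ divides $T$.

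Up to scalars, $T$ has finitely many divisors. By continuity, $(E_s,p_s)$ is a multiple of $(E_0,p_0)$, and the factor is real because the matrices are Hermitian. Put $e=e_0$ and $h=\gamma_0$. Then $e_s$, and hence $\gamma_s-h$, lies in the real span of $e$ and $1$. Since $Df(y)=D\gamma_{\tau(y)}(y)$, the differential of $f-h$ is a multiple of $De$ near $x$. So $f-h=\phi(e)$ near $x$ for a smooth $\phi$.

The polynomial $f-h-\phi(0)$ is divisible by $e$. The quotient has lower degree and is again a smooth function of $e$ near $x$. By induction $\phi$ is a polynomial, and $f=\phi(e)+h$ everywhere.

It remains to find the sign of $\phi''$. We now know that $T$ is a multiple of $(z^H(E_0z+p_0))^m$, so every admissible starting point $x$ leads to the same span of $e$ and $1$. Therefore $\ker\nu_y=\ker De(y)$ at every $y\in N$ with $\nu_y\ne0$. At such a point, $B_y=\phi''(e)(\partial e)^2\neq0$, where $\partial e$ is the complex linear part of $De$. Both $B_y$ and $(\partial e)^2$ are nonpositive on that kernel, so $\phi''(e(y))>0$. The claim follows by density. ∎

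**Corollary 3.2.** *A non-convex quartic loss is benign if and only if $f=e^2+h$ with $e$ and $h$ Hermitian quadratics. If its leading form is positive away from the origin, this means that*

$$f(z)=(\|Sz-c\|^2-b)^2+h(z)$$

*with $S$ invertible.*

*Proof.* In Theorem 3.1, $\phi$ must have degree two and positive leading coefficient. We rescale $e$ and absorb the lower terms into $h$. If $(z^HEz)^2>0$ for $z\neq0$, then $E$ is definite and $\pm e=\|Sz-c\|^2-b$. ∎

For example, $(\|z\|^2-1)^2+\epsilon(\operatorname{Re}z_1)^2$ is not benign for any $\epsilon>0$. It is non-convex at the origin. Its quartic and cubic terms would force $e=\pm\|z\|^2+\text{const}$, and its quadratic part is not Hermitian. An arbitrarily small convex regularizer can thus destroy the guarantee of [9].

### 3.2. Smooth Losses

In general the leaves need not be level sets of a single quadratic. Nevertheless, all the non-convexity comes from terms of multispectral type. We write $\operatorname{conv}f$ for the convex envelope, and $r_+=\max(r,0)$.

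**Theorem 3.3.** *Let $f$ be smooth and benign, with $f(z)/\|z\|^2\to\infty$ as $\|z\|\to\infty$. For almost every $t>0$, the set $\{\mu<-t\}$ is a disjoint union of Hermitian ellipsoids $\{\|A_{t,j}z-c_{t,j}\|^2<b_{t,j}\}$. Their equations can be scaled so that, for all $z$,*

$$f(z)=\operatorname{conv}f(z)+\int_0^\infty\sum_j\big(b_{t,j}-\|A_{t,j}z-c_{t,j}\|^2\big)_+\,dt. \tag{3.1}$$

*Proof.* *Step 1: leaves bound ellipsoids.* The leaf through $x$ is bounded, because $f=h_x$ on it. Suppose the matrix $E$ of $e_0$ has $u^HEu=0$ for some $u\ne0$. Then $e_0$ is real affine on $x+\mathbb Cu$, so it vanishes on a real line through $x$. The affine map $De_0$ vanishes at no more than one point of this line, so the leaf contains a ray. This is impossible, and hence $E$ is definite. By Lemma 2.3, two leaves that meet agree near a common point, so they are equal.

*Step 2: almost every level of $\mu$ is regular.* By (R), the smooth map $D^2f$ has zero derivative on $Z=\{x\in N:\nu_x=0\}$. A smooth map sends the set where its derivative vanishes to a set of one-dimensional Hausdorff measure zero [5, 3.4.3]. Since $\lambda_{\min}$ is Lipschitz, $\mu(Z)$ is null.

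Cover $N\setminus Z$ by countably many neighborhoods as in Lemma 2.3(a). In each of them, $\mu$ is a Lipschitz function of $\tau$ by (2.1), and almost every value of that function has only isolated preimages. So, for almost every $t>0$, the set $\{\mu=-t\}$ is a disjoint union of leaves, each of them relatively open. Fix such a $t$, and put $F=f+t\|\cdot\|^2$.

*Step 3: contact sets.* By the support principle, the tangent affine function of $F$ at $x$ lies below $F$ exactly when $\mu(x)\ge-t$. For an affine $\ell\le F$, the contact set $K_\ell=\{F=\ell\}$ is connected by Lemma 2.1(d). If it has more than one point, then none of its points is isolated, so $\mu=-t$ on it. In that case it lies in a single leaf.

Let $\mu(x)<-t$, and let $\ell$ support $\operatorname{conv}F$ at $x$. Since $F$ grows superlinearly, $x\in\operatorname{conv}K_\ell$. As $x\notin K_\ell$, the set $K_\ell$ has more than one point, and $x$ lies inside a leaf of $\{\mu=-t\}$.

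Conversely, let $x$ lie inside such a leaf $\Sigma$. Let $h$ be the quadratic attached to $\Sigma$, and $G$ its matrix. By (2.1) there is a unit vector $u$, chosen once for each leaf, with $Gu=-tu$. The function $h+t\|\cdot\|^2$ has the same tangent affine function $\ell$ at all points of $x+\mathbb Cu$. So $\ell$ is tangent to $F$ along the circle $\Gamma=\Sigma\cap(x+\mathbb Cu)$. Consequently $\ell\le F$ and $\Gamma\subset K_\ell\subset\Sigma$.

If we had $\mu(x)\ge-t$, the tangent affine function of $F$ at $x$ would be at most $\ell$ on $\Gamma$, hence at $x$. This would put $x$ in $K_\ell$, which is impossible. So $\{\mu<-t\}$ is the union of the ellipsoids bounded by the leaves of $\{\mu=-t\}$. They are its connected components, and are therefore disjoint. We scale their equations so that $\|A_{t,j}u\|=1$.

*Step 4: integration.* Fix $x$, and for $t\ge0$ define

$$\Phi(t)=\inf_\rho\int\big(f(z)+t\|z-x\|^2\big)\,d\rho(z),$$

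where $\rho$ ranges over finitely supported probability measures with mean $x$. As an infimum of nondecreasing affine functions, $\Phi$ is concave, nondecreasing and continuous on $[0,\infty)$. We have $\Phi(0)=\operatorname{conv}f(x)$, and $\Phi(t)=f(x)$ whenever $t\ge-\mu(x)$.

Take a regular level $t<-\mu(x)$, with $\Gamma$ and $\ell$ as in Step 3. The measure with mean $x$ carried by the two ends of a chord of $\Gamma$ through $x$ is optimal, because it is carried by $K_\ell$. Its variance is the product of the distances from $x$ to these ends. By our scaling, this equals $b_{t,j}-\|A_{t,j}x-c_{t,j}\|^2$. The variance of an optimal measure equals $\Phi'(t)$ wherever that derivative exists. Integrating $\Phi'$ gives (3.1). ∎

For the loss (1.1), the formula reads

$$(\|z\|^2-b)^2=(\|z\|^2-b)_+^2+\int_0^\infty(b-t/2-\|z\|^2)_+\,dt .$$

## 4. Constraints and Nonsmooth Losses

We now drop all regularity assumptions. In Lemma 4.1 we record three consequences of Lemma 2.1. In Lemma 4.2 we show that a benign compact set contains the boundary of its convex hull, and in Theorem 4.3 we identify its holes.

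**Lemma 4.1.** *(a) If $f$ is benign and $q$ is positive, then $\operatorname{argmin}(f+q)$ is a benign set. (b) A benign compact set $C$ meets every closed real half-space in a connected set. (c) If moreover $C\subset\mathbb C$, then $\partial\operatorname{conv}C\subset C$.*

*Proof.* (a) Normalize $\min(f+q)=0$. For positive $q'$, the connected sets $\{k(f+q)+q'\le0\}$ decrease to $\operatorname{argmin}(f+q)\cap\{q'\le0\}$ as $k\to\infty$.

(b) Let $\ell$ be real affine and $\|z\|\le r$ on $C$. The connected sets $C\cap\{\ell+\epsilon(\|z\|^2-r^2)\le0\}$ decrease to $C\cap\{\ell\le0\}$ as $\epsilon\downarrow0$.

(c) By (b), each supporting real line meets $C$ in a segment or a point. ∎

**Lemma 4.2.** *If $C\subset\mathbb C^n$ is compact, benign and not contained in a complex hyperplane, then $\partial\operatorname{conv}C\subset C$.*

*Proof.* It suffices to show that $C$ meets each supporting real hyperplane in a convex set. Write the hyperplane as $\{\operatorname{Re}\ell=0\}$, with $\ell$ complex affine and $\operatorname{Re}\ell\ge0$ on $C$. Let $x,y\in C$ lie on it. If $\ell(x)\ne\ell(y)$, then Lemma 4.1(c), applied in the complex line through $x$ and $y$, gives $[x,y]\subset C$.

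Otherwise we may assume $\ell(x)=\ell(y)=0$. The function $\ell$ does not vanish identically on $C$. After multiplying $\ell$ by a phase, we may assume that the arguments of its nonzero values on $C$ lie in $[-\pi/2,\pi/2]$ and have supremum $\pi/2$. Let $P$ be the set of limits of sequences $p_k\in C$ with $\ell(p_k)\ne0$ and $\arg\ell(p_k)\to\pi/2$. It is a nonempty closed subset of $C$.

We claim that $[v,p]\subset P$ whenever $p\in P$, $v\in C$ and $\ell(v)=0$. Take $p_k\to p$ as above. The planar set

$$C_k=\{\zeta:v+\zeta(p_k-v)\in C\}$$

is compact and benign. It contains $0$ and $1$, and lies in the half-plane $\operatorname{Re}(\zeta\ell(p_k))\ge0$. A point $s\in(0,1)$ belongs to $\operatorname{conv}C_k$, and its distance to the edge of this half-plane tends to zero. By Lemma 4.1(c) there are $\zeta_k\in C_k$ with $\zeta_k\to s$. At $v+\zeta_k(p_k-v)$ the value of $\ell$ is $\zeta_k\ell(p_k)$, whose argument tends to $\pi/2$. So $v+s(p-v)\in P$, and the claim follows because $P$ is closed.

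Taking $v=y$ gives $y\in P$. Taking $p=y$ and $v=x$ then gives $[x,y]\subset C$. ∎

By Lemma 2.1(e), we may always replace the ambient space by the complex affine hull of the set. The next theorem therefore covers all compact sets.

**Theorem 4.3.** *Let $C\subset\mathbb C^n$ be compact and not contained in a complex hyperplane. Then $C$ is benign if and only if*

$$C=K\setminus\bigcup_j\mathcal E_j,$$

*where $K$ is compact and convex and the $\mathcal E_j\subset K$ are pairwise disjoint open Hermitian ellipsoids. The family may be empty, finite or countable.*

*Proof.* Let $C$ have this form. Each $\partial\mathcal E_j$ lies in $C$. It is benign by Lemma 2.1(e), because a circle meets a closed disc in a connected set. Suppose that, for some positive $q$, the set $C\cap\{q\le0\}$ splits into two disjoint nonempty compact sets. Take a closest pair of points, one from each. The open segment between them lies in $K\cap\{q\le0\}$ and misses $C$, so it lies in a single $\mathcal E_j$. Both points then belong to the connected set $\partial\mathcal E_j\cap\{q\le0\}$, a contradiction.

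Conversely, let $C$ be benign and put $K=\operatorname{conv}C$. By Lemma 4.2, each component $\Omega$ of $K\setminus C$ is a bounded component of $\mathbb C^n\setminus C$. By compactness, $\Omega$ contains a Hermitian ellipsoid $\mathcal E$ of maximal volume. We choose complex affine coordinates in which $\mathcal E$ is the unit ball. The set $S=C\cap\partial\mathcal E$ is benign by Lemma 4.1(a).

Suppose $S$ lies in a complex hyperplane, which we may take to be $\{z_1=c\}$. For small $\epsilon>0$, consider the positive quadratic

$$q_\epsilon(z)=\|z\|^2-1-\epsilon\Big(|z_1-c|^2-\frac1{2n}\Big).$$

We have $q_\epsilon>0$ on $C$. This is clear where $|z_1-c|^2<1/(2n)$, and on the rest of $C$ the function $\|z\|^2-1$ has a positive lower bound. Also $q_\epsilon(0)\le-1+\epsilon/(2n)$. So the ellipsoid $\{q_\epsilon<0\}$ lies in $\Omega$, and the ratio of its volume to that of $\mathcal E$ is at least

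$$\frac{(1-\epsilon/(2n))^n}{1-\epsilon}\ge\frac{1-\epsilon/2}{1-\epsilon}>1.$$

This contradicts maximality.

Lemma 4.2 therefore applies to $S$, and $\partial\operatorname{conv}S\subset S\subset\partial\mathcal E$. The set $\operatorname{conv}S$ meets $\mathcal E$ while its boundary does not, so it contains $\mathcal E$. Thus $S=\partial\mathcal E$ and $\Omega=\mathcal E$. ∎

If all complex line sections of a convex body are discs or points, its boundary is benign by Lemma 2.1(e). Theorem 4.3 then shows that its interior is a Hermitian ellipsoid, which is [1, Theorem 3.1]. We also obtain a description of the values of the prox operator for arbitrary losses.

**Corollary 4.4.** *A loss $f\not\equiv+\infty$ is benign if and only if, for every positive $q$, the set $\operatorname{argmin}(f+q)$ has the form of Theorem 4.3 within its complex affine hull.*

*Proof.* Necessity follows from Lemma 4.1(a) and Theorem 4.3. Sets of that form are benign and compact, hence connected, so sufficiency follows from Lemma 2.1(d). ∎

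We close with an example showing that Theorem 2.6 needs smoothness everywhere, and not only on a dense open set.

**Example 4.5.** Consider the loss

$$f(z)=\|z\|^2-|z^Tz|=2\min_\theta\|\operatorname{Im}(e^{i\theta}z)\|^2,$$

which measures how far a signal is from being real up to a global phase. Let $P\succ0$. For each $\theta$, the function $2\|\operatorname{Im}(e^{i\theta}z)\|^2+(z-w)^HP(z-w)$ has a unique minimizer $z_\theta$, which is continuous and $\pi$-periodic in $\theta$. Substituting $z'=e^{i\theta}z$ shows that the minimum value is a fixed real quadratic form evaluated at $e^{i\theta}w$. It thus equals $c_0+c_1\cos(2\theta-\theta_0)$. The set of minimizers of $f+(z-w)^HP(z-w)$ is therefore one point or the whole curve $\{z_\theta\}$. By Lemma 2.1(d), $f$ is benign.

On the other hand, $f$ is real analytic where $z^Tz\ne0$. There $B_z$ is a nonzero multiple of $(z^Tz)I-zz^T$, which has rank $n-1$. Moreover

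$$L_z(\bar z)=\|z\|^2\big(1-\|z\|^2/|z^Tz|\big)$$

is negative when $f(z)>0$, so the Hessian is not positive semidefinite at such points. For $n\ge3$, the criterion of Theorem 2.6 thus fails on a dense open set.

## 5. Conclusions

We have studied the losses whose proximal problem has no spurious minimizer for any measurement matrix. The table summarizes the classification.

| Class | Benign members |
|---|---|
| Losses on $\mathbb R^n$ | Convex losses |
| Smooth losses on $\mathbb C^n$ | Those satisfying (R) on $N$ |
| Polynomial losses | Convex, or $\phi(e)+h$ with $\phi''(e)\ge0$ on $N$ |
| Quartic losses | Convex, or $e^2+h$ |
| Compact sets | Convex sets minus disjoint Hermitian ellipsoids |

Among smooth losses, the Hessian structure behind the guarantee for multispectral phase retrieval is thus the only alternative to convexity. Example 4.5 shows that nonsmooth losses admit at least one further mechanism. Corollary 4.4 characterizes them through the values of their prox operators, and we leave an explicit list of them open.
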